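# Memory Length Sets a Sharp Limit on Local Convergence against a Memoryless Learner in Completely Mixed Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When one player of a zero-sum game remembers more than the other, gradient learning can converge to Nash equilibrium, because the player with memory makes the opponent's utility concave. This study determines how strong this effect can be. We fix an $m$-action zero-sum game with a unique, completely mixed equilibrium. An agent who recalls $n$ rounds and a memoryless agent both learn by continuous-time multi-memory gradient ascent. We prove that the best local exponential rate over all interior Nash equilibria is $\Theta(m^{2n}/\sqrt n)$ if the memoryless agent's equilibrium strategy is uniform, and $\Theta(m^{2n})$ otherwise. We also determine the order of the greatest concavity attainable at equilibrium. The upper bounds come from a new sensitivity inequality for bounded recall. The matching equilibria use the agent's own actions as storage. Finally, we prove that fast learning requires slowly mixing play. At equilibria with mixing time polynomial in $n$, the rate is at most exponentially small in $n$, and the optimal order requires doubly exponential mixing time.

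## Introduction

Learning in zero-sum games often fails to settle. Without memory, replicator dynamics keep circling a completely mixed equilibrium (Mertikopoulos, Papadimitriou, and Piliouras 2018). When both agents have the same positive memory length, the dynamics can move away from it (Fujimoto, Ariu, and Abe 2023).

Unequal memories change this behavior. Fujimoto, Ariu, and Abe (2024) proved local convergence in two-action games between a one-memory agent and a memoryless agent. They traced it to the strict concavity that the former gives to the latter's utility. Their later work treats global behavior for reactive strategies (Fujimoto, Ariu, and Abe 2025). Neither work determines how much concavity, or how much speed, a longer memory can supply. The simulations in the 2024 paper actually became slower as memory grew.

Two other lines of work bear on this question. The first bounds the sensitivity of a finite Markov chain by its number of states (Hellman and Cover 1970; Owen and Horowitz 2021). With $m$ actions and $n$ recalled rounds, this gives $O(m^{2n})$. An agent with bounded recall cannot choose its state freely, however: the opponent writes half of it, and the other half consists of actions that affect payoffs. The second line studies bounded recall itself, often through de Bruijn sequences (Lehrer 1988; Renault, Scarsini, and Tomala 2007; Peretz 2012). It concerns attainable payoffs rather than learning dynamics.

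This study answers the question up to constant factors, for a memoryless opponent and every game with a unique, completely mixed equilibrium. We first show that the state-counting bound can be improved by a factor $\sqrt n$ on a subspace of deviations of codimension at most one. We then construct Nash equilibria that attain the resulting bounds. In matching pennies, the best local rate is $\Theta(4^n/\sqrt n)$, and in rock-paper-scissors it is $\Theta(9^n/\sqrt n)$. If the opponent's equilibrium strategy is not uniform, the factor $\sqrt n$ disappears from the rate.

We also show what this speed costs. If play mixes in polynomial time, long memory forces local convergence to be exponentially slow. The same memory length thus permits both an exponential speedup and an exponential slowdown.

## Preliminary

### Two-Player Normal-Form Games

Players X and Y choose actions $a,b\in\mathbb Z_m$, where $m\ge2$. X receives $U_{ab}$ and Y receives $-U_{ab}$.

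### Games with Memory Asymmetry

X recalls both players' actions in the last $n$ rounds. Its state space is $\mathcal S=(\mathbb Z_m\times\mathbb Z_m)^n$, and in state $s$ it plays $a$ with probability $x_{a|s}$. Y has no memory and plays $b$ with probability $y_b$. As in Fujimoto, Ariu, and Abe (2024), strategies are *interior*: all these probabilities are positive.

### Formulation as Markov Transition Processes

A transition from $s$ drops the oldest round and appends $(a,b)$, with probability $x_{a|s}y_b$. Let $P$ be the row-stochastic transition matrix and $p$ its stationary distribution. X's marginalized strategy and payoff are
$$x^{\rm st}_a(\mathbf x,y)=\sum_sp_sx_{a|s},\qquad u^{\rm st}(\mathbf x,y)=x^{\rm st}\cdot Uy .$$
A Nash equilibrium is a pair of strategies from which neither player can improve its stationary payoff.

## Algorithm

We use continuous-time multi-memory gradient ascent (Fujimoto, Ariu, and Abe 2023, 2024):
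$$\dot x_{a|s}=x_{a|s}\Big(\frac{\partial u^{\rm st}}{\partial x_{a|s}}-\sum_{c}x_{c|s}\frac{\partial u^{\rm st}}{\partial x_{c|s}}\Big),\qquad
\dot y_b=-y_b\Big(\frac{\partial u^{\rm st}}{\partial y_b}-\sum_cy_c\frac{\partial u^{\rm st}}{\partial y_c}\Big).\tag{1}$$

## Theoretical Results

We first bound the concavity that X can create and then turn to learning. Each theorem is followed by a sketch, and the Technical Appendix gives the complete proofs.

### Assumptions

**Assumption 1 (Completely mixed game).** The one-shot game has a unique Nash equilibrium $(x^{\rm o},y^{\rm o})$, and both strategies have full support.

We subtract the value from $U$, so that $Uy^{\rm o}=0$ and $U^\top x^{\rm o}=0$. All constants, including those in $O$, $\Omega$ and $\Theta$, may depend on $U$ but not on $n$.

Y's deviation $\delta=y-y^{\rm o}$ lies in $T=\{\delta\in\mathbb R^m:\sum_b\delta_b=0\}$. On $T$ we define
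$$\langle\delta,\delta'\rangle=\sum_b\frac{\delta_b\delta'_b}{y^{\rm o}_b},\qquad \ell(\delta)=\sum_b\frac{\delta_b}{y_b^{\rm o}} .$$
The functional $\ell$ vanishes on $T$ exactly when $y^{\rm o}$ is uniform.

The form $\zeta\cdot U\delta$ is nondegenerate on $T\times T$. Indeed, if $U\delta$ is a constant vector, then $x^{\rm o}\cdot U\delta=0$ makes it zero, and uniqueness of $y^{\rm o}$ gives $\delta=0$.

### Analysis of Nash Equilibrium

Each player can guarantee zero, and X can use memoryless strategies. Hence $(\mathbf x,y)$ is a Nash equilibrium if and only if $y=y^{\rm o}$ and $u^{\rm st}(\mathbf x,\cdot)\ge0$. We then call $\mathbf x$ an *equilibrium*. Since
$$u^{\rm st}=(x^{\rm st}-x^{\rm o})\cdot U\delta,\tag{2}$$
Y's first-order condition gives $x^{\rm st}(\mathbf x,y^{\rm o})=x^{\rm o}$.

**Definition 1 (Concavity).** Write $\partial_\delta$ for the derivative in $y$ along $\delta$. At an equilibrium, define the self-adjoint operator $\Gamma$ on $T$ by
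$$\langle\delta,\Gamma\delta\rangle=\partial_\delta^2u^{\rm st}=2\,\partial_\delta x^{\rm st}\cdot U\delta .\tag{3}$$
Its smallest eigenvalue measures the concavity of Y's utility at $y^{\rm o}$. Let $\gamma_n$ be the supremum of this eigenvalue over all equilibria.

The first theorem limits how sharply any $n$-memory strategy can respond to Y. It does not involve payoffs.

**Theorem 1 (Sensitivity of the stationary state).** Let $\mathbf x,y$ be interior, and let $\delta\in T$ be such that $\sigma(b):=\delta_b/y_b\in[-1,1]$ for all $b$. Put $\bar\sigma=\frac1m\sum_b\sigma(b)$. Then, for every state $s$,
$$|\partial_\delta\log p_s|\le m^{2n}\big(|\bar\sigma|+n^{-1/2}\big)+O(nm^{3n/2}),$$
where the implied constant depends only on $m$.

*Proof Sketch.* We expand $p_s$ in spanning trees. Up to the error term, only a skeleton made of relatively few paths contributes to the derivative. Along a path, $\sigma$ can be replaced by its average over the recalled rounds. For a typical state, this average is within $O(n^{-1/2})$ of $\bar\sigma$. ∎

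**Theorem 2 (Maximal concavity).** Under Assumption 1, as $n\to\infty$,
$$\gamma_n=\begin{cases}\Theta(4^n)&\text{if $m=2$ and $y^{\rm o}$ is not uniform},\\ \Theta(m^{2n}/\sqrt n)&\text{otherwise}.\end{cases}$$
These orders are attained by equilibria against which every $y\ne y^{\rm o}$ loses strictly.

*Proof Sketch.* Theorem 1 gives the upper bounds. For the lower bounds, X copies Y's actions with a delay, which nearly doubles the stretch of Y's history that it sees. X then waits for Y to spell one of several exponentially long words. Which word appears first is highly sensitive to $y$. X uses the result to draw an action and repeats that action for a much longer time, so the cost of copying becomes negligible. ∎

### Analysis of Learning Dynamics

Let $e$ be a displacement of $\mathbf x$ from an equilibrium, with squared norm $\sum_{a,s} e_{a|s}^2/x_{a|s}$. By Eq. (2), the quadratic part of $u^{\rm st}$ has the form $\langle e,A\delta\rangle+\frac12\langle\delta,\Gamma\delta\rangle$ for a linear map $A$. The linearization of Eq. (1) is therefore
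$$\dot e=A\delta,\qquad\dot\delta=-A^*e-\Gamma\delta .$$
The operator $K=A^*A$ satisfies
$$\langle\delta,K\delta\rangle=\sum_s\operatorname{Var}_{a\sim x_{\cdot|s}}\Big[\frac{\partial(x^{\rm st}\cdot U\delta)}{\partial x_{a|s}}\Big].\tag{4}$$
The characteristic polynomial of the Jacobian is a power of $z$ times
$$\det(z^2I+z\Gamma+K).\tag{5}$$

**Definition 2 (Local rate).** The rate $\lambda(\mathbf x)$ of an equilibrium is minus the largest real part of a root of Eq. (5). Let $\Lambda_n$ be its supremum over all equilibria.

If $\lambda(\mathbf x)>0$, then $K$ is invertible, and the zero eigenvalues correspond exactly to the manifold of fixed points $\{x^{\rm st}=x^{\rm o},\,y=y^{\rm o}\}$. Thus $\lambda(\mathbf x)$ is the usual exponential rate of attraction to this manifold at $\mathbf x$.

**Theorem 3 (Optimal rate of local convergence).** Under Assumption 1, as $n\to\infty$,
$$\Lambda_n=\begin{cases}\Theta(m^{2n}/\sqrt n)&\text{if $y^{\rm o}$ is uniform},\\ \Theta(m^{2n})&\text{otherwise}.\end{cases}$$

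*Proof Sketch.* The roots of Eq. (5) sum to $-\operatorname{tr}\Gamma$, which gives the upper bounds. In our equilibria, X rarely changes its action, and this makes $K$ large. The rate is then governed by the values of $\Gamma$ on the eigenvectors of $K$. For nonuniform $y^{\rm o}$, we arrange that none of these eigenvectors lies in $\ker\ell$. ∎

For $m\ge3$ and nonuniform $y^{\rm o}$, the best rate exceeds the best concavity by a factor of order $\sqrt n$. Rotation spreads the damping from one strongly concave direction to all the others. Wang and Chizat (2023) studied this effect for general min-max games.

Next, let $\tau(\mathbf x)$ be the mixing time of play at an equilibrium. This is the least $t$ such that any two rows of $P^t$ are within total variation distance $1/2$.

**Theorem 4 (Cost in mixing time).** Under Assumption 1, there is a constant $C$ such that every equilibrium satisfies
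$$\lambda(\mathbf x)\le C\min\Big\{\sqrt{\tau(\mathbf x)}\,\big(\max_by^{\rm o}_b\big)^{n/2},\ \ m^{3n/2}\sqrt{\log(2\tau(\mathbf x))}\Big\}.$$

*Proof Sketch.* Every state has exponentially small probability, so $K$ is small unless single actions have long-lasting effects. For the second bound, we view the tree expansion as a product measure conditioned on an event, and bound the probability of that event using $\tau$. ∎

**Corollary 1 (Slowdown and speedup).** Under Assumption 1, equilibria with $\tau\le n^{O(1)}$ have $\lambda\le e^{-\Omega(n)}$. Equilibria with $\lambda=\Omega(\Lambda_n)$ have $\tau\ge\exp(\Omega(m^n/n))$.

## Discussion

This study determined how far convergence by memory asymmetry can be strengthened against a memoryless learner in a completely mixed game. Concavity and local speed can both grow almost in proportion to the number of memory states (Theorems 2 and 3). The slow mixing of our equilibria cannot be avoided, and with fast mixing, long memory must slow local convergence (Corollary 1). The latter agrees with the slowdown observed numerically by Fujimoto, Ariu, and Abe (2024).

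Our rates are local and concern continuous time with exact gradients. We make no claim about the size of the basins, or about which equilibria are reached from typical initial strategies. The leading constants, and the case where Y also has memory, remain to be determined.

# Technical Appendix

## A. Proofs

We use the matrix-tree theorem in the following form (see Chaiken 1982). For nonempty $R\subseteq\mathcal S$, let $P_{R^c}$ be the principal submatrix of $P$ outside $R$. Then $Z_R:=\det(I-P_{R^c})$ is the total weight of the forests in which each state outside $R$ has one outgoing edge and all paths end in $R$. The weight of a forest is the product of its transition probabilities. Writing $Z_s=Z_{\{s\}}$ and $Z=\sum_sZ_s$, we have $p_s=Z_s/Z$. Hence
$$\partial_\delta\log p_s=\partial_\delta\log Z_s-\sum_{v}p_{v}\,\partial_\delta\log Z_{v}.\tag{A1}$$

We also use an observation about closed walks. Y's actions along a closed walk determine Y's half of the starting state, by periodic extension. At most $m^n$ starting states are therefore compatible with a given sequence of Y's actions. Summing over these sequences gives
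$$\operatorname{tr}P^t\le m^n\qquad(t\ge1).\tag{A2}$$

### Proof of Theorem 1

Choose $b^*$ with $y_{b^*}\ge1/m$, and put $j=\lceil n/2\rceil$. Let $W$ be the set of states in which Y's last $j$ actions all equal $b^*$. Then $|W|=m^{2n-j}$.

Define the *skeleton* of a spanning tree rooted at $s$ as the union of its paths from $W$ to $s$. This splitting is in the spirit of Wilson (1996). If a skeleton has vertex set $R$, its completions to a spanning tree are exactly the forests counted by $Z_R$. An edge on which Y plays $b$ has logarithmic derivative $\sigma(b)$. Thus $\partial_\delta\log Z_s$ is a weighted average, over skeletons, of
$$\sum_{\text{edges of the skeleton}}\sigma(b)\;+\;\partial_\delta\log Z_R.\tag{A3}$$

Consider the second term. Since $|\partial_\delta P|\le P$ entrywise and $W\subseteq R$,
$$|\partial_\delta\log Z_R|=\big|\operatorname{tr}\big[(I-P_{R^c})^{-1}\partial_\delta P_{R^c}\big]\big|\le\sum_{t\ge1}\operatorname{tr}(P_{W^c})^t .$$
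On a walk avoiding $W$, Y never plays $b^*$ for $j$ consecutive rounds. The argument for Eq. (A2) therefore bounds the last sum by
$$m^n\sum_{t\ge1}(1-m^{-j})^{\lfloor t/j\rfloor}\le jm^{n+j}.$$

For the first term, let $b_1,\dots,b_n$ be Y's actions in state $v$, newest first. Set
$$\xi(v)=\frac1n\sum_{i=1}^n\sigma(b_i),\qquad\psi(v)=\sum_{i=1}^n\frac{n+1-i}{n}\,\sigma(b_i).$$
On an edge $v\to v'$ where Y plays $b$, we have $\sigma(b)=\xi(v)+\psi(v')-\psi(v)$. The skeleton is a union of at most $|W|$ edge-disjoint paths, and $|\psi|\le(n+1)/2$. By telescoping, the first term of Eq. (A3) is within $(n+1)|W|$ of $\sum_{v\in R\setminus\{s\}}\xi(v)$.

It follows that every $\partial_\delta\log Z_s$ lies within $O(nm^{3n/2})$ of the interval
$$\Big[\sum_v\min(\xi(v),0),\ \sum_v\max(\xi(v),0)\Big].$$
This interval has length $\sum_v|\xi(v)|$. For a uniformly random state, $\xi$ has mean $\bar\sigma$ and variance at most $1/n$. The length is thus at most $m^{2n}(|\bar\sigma|+n^{-1/2})$, and Eq. (A1) finishes the proof. ∎

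### Proof of Theorem 2

Theorem 1 and Eq. (3) give, for every equilibrium and every unit vector $\delta$,
$$|\langle\delta,\Gamma\delta\rangle|\le Cm^{2n}\big(|\ell(\delta)|+n^{-1/2}\big).\tag{A4}$$
The kernel of $\ell$ contains a unit vector unless $m=2$ and $y^{\rm o}$ is nonuniform. This proves the upper bounds.

We give two versions of the construction. Design I makes $\Gamma$ of order at least $m^{2n}/\sqrt n$ in every direction. Design II, for nonuniform $y^{\rm o}$, makes it of order $m^{2n}$ in one direction. Three classical devices are used: Euler circuits on sets of words (see Chung, Diaconis, and Graham 1992), sampling by repeated trials with a finite automaton (Mossel and Peres 2005), and rare exits from decision states (Hellman and Cover 1970).

Let $n$ be large, and put $d=n-1$, $N=2d$ and $k=\lfloor d/10\rfloor$. A *run* is a maximal block of equal letters. It is *long* if its length is at least $k$.

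#### Step 1: Long words with controlled letter counts

Cut $N$ positions into 21 blocks with lengths in $[k/2,k]$, the first and last having length $k$. Let $w^i$ be the word in which each block reads $i\cdots i\,(i+1)$.

We regard a word of length $N$ as an edge from its first $N-1$ letters to its last $N-1$ letters. A rotation-invariant family of words is an edge-disjoint union of cycles. Each of its connected components therefore has an Euler circuit. Two members that differ in one position belong to the same component: after that position is rotated to the end, they share a vertex.

*Design I.* Let $\mathcal I=\mathbb Z_m$. For $i\in\mathcal I$, take the family of words that have no long cyclic run and in which $i$ is strictly the most frequent letter. Call a member *good* if all its cyclic runs are shorter than $k/10$ and the count of $i$ exceeds every other count by at least $\sqrt N$. The central limit theorem and a union bound on runs show that $\Omega(m^N)$ words are good.

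Every good word is connected to $w^i$ within the family. To see this, first change the 21 block ends to $i+1$, one at a time. No resulting run contains two block ends, so all runs remain shorter than $k/5+1$. The lead of $i$ falls by at most 42. Then change the remaining letters to $i$, one at a time. Runs of $i$ stay inside blocks and have length at most $k-1$, and other runs do not grow.

Let $\mathcal F_i$ be the component containing the good words. These sets are disjoint, and a permutation of the letters permutes them accordingly. In the cyclic word spelled by an Euler circuit of $\mathcal F_i$, the letter $b$ occurs $N^{-1}\sum_{w\in\mathcal F_i}|w|_b$ times, where $|w|_b$ counts $b$ in $w$. By symmetry, this equals $L+\kappa\mathbf 1_{b=i}$, with $L$ and $\kappa$ independent of $i$. Every word contributes positively to $\kappa$, and each good word contributes at least $N^{-1/2}$. Hence
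$$\kappa=\Omega(m^{2n}/\sqrt n).$$

*Design II.* Let $\mathcal I=\{0,1\}$. Drop the conditions on letter counts from the definitions of the family and of good words. The same argument gives one component $\mathcal F_0$ that contains $w^0$ and all good words. It is invariant under all permutations of letters. Every letter thus occurs the same number $\kappa$ of times in its circuit, and
$$\kappa=|\mathcal F_0|/m=\Omega(m^{2n}).$$
Set $\mathcal F_1=\emptyset$.

#### Step 2: Passwords

Let $\hat w^i$ be $w^i$ without its last letter. Let $E_i$ be the word spelled by an Euler circuit of $\mathcal F_i$ that starts at the vertex $\hat w^i$, with $E_i=\hat w^i$ if $\mathcal F_i$ is empty. Thus $E_i$ begins and ends with $\hat w^i$, and its windows of length $N$ list $\mathcal F_i$ without repetition.

Let $w^*$ be the word of length $N$ made of an alternating $0,1$-word that ends in $1$, followed by $0^{2k}1$. Slide a window of length $N$ along
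$$w^*\;i\;E_i\;i\,i\,i\cdots,$$
and stop at the first window whose first half has at most three runs. We call this sequence of windows *password $i$*.

A half with at most three runs contains a run of length at least $d/3>2k$. Only the final run of $i$ is that long. The first half of the last window is therefore
$$i^{j}\,(i+1)\,i^{\,d-j-1}\quad\text{for some }1\le j<k.\tag{A5}$$

*Apart from their common start $w^*$, all windows of all passwords are distinct.* Indeed, the windows fall into four disjoint types, and within each type we can recover $i$ and the offset.

1. At offsets $0,\dots,N-2k-1$, the window contains $0^{2k}1$ exactly once. Its position gives the offset. At positive offsets, the next letter is $i$.
2. At offsets $N-2k,\dots,N$, the window does not contain $0^{2k}1$. Its last long run consists of $i$ and ends before the window does. The end of that run gives the offset.
3. Windows inside $E_i$ have no long run, and they are distinct members of the disjoint sets $\mathcal F_i$.
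4. In every later window, the only long run is at the end. Its letter and length give $i$ and the offset.

Let $\pi_i(y)$ be the product of $y_b$ over the letters of password $i$ that follow $w^*$. Its exponents differ by $O(n)$ from the counts in Step 1.

#### Step 3: Betting on the password

Define a distribution $q^{\rm o}$ on $\mathcal I$ and linear functionals $\phi_i$ on $T$ by
$$\text{Design I: }\ q^{\rm o}=y^{\rm o},\ \ \phi_i(\delta)=\delta_i/y_i^{\rm o};\qquad\text{Design II: }\ q^{\rm o}=(\tfrac12,\tfrac12),\ \ \phi_0=-\phi_1=\ell/2 .$$
In both cases $\sum_iq_i^{\rm o}\phi_i=0$. The form $\Phi(\delta)=\sum_iq_i^{\rm o}\phi_i(\delta)^2$ equals $\|\delta\|^2$ in Design I and $\ell(\delta)^2/4$ in Design II.

Choose $\chi_i\in(0,1]$ with $\chi_i\pi_i(y^{\rm o})\propto q_i^{\rm o}$, and define the distribution $q_i(y)\propto\chi_i\pi_i(y)$. Let $\mathcal N$ be the set of $y$ with $|y_b/y^{\rm o}_b-1|\le1/2$ for all $b$. On $\mathcal N$, expanding $\log(y_b/y_b^{\rm o})$ and cancelling common factors gives
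$$q_i\propto q_i^{\rm o}\exp\big(\kappa(\phi_i+e_i)\big),\qquad|e_i|\le C\big(\|\delta\|^2+n\|\delta\|/\kappa\big).$$

Put $G(y)=\sum_iq_i\phi_i=\sum_i(q_i-q_i^{\rm o})\phi_i$. Its quadratic Taylor term at $y^{\rm o}$ is
$$\kappa\Phi(\delta)+O(n)\|\delta\|^2.\tag{A6}$$
Let $\Delta=\|q-q^{\rm o}\|_1$. Pinsker's inequality gives
$$\kappa\sum_i(q_i-q_i^{\rm o})(\phi_i+e_i)=D_{\rm KL}(q\|q^{\rm o})+D_{\rm KL}(q^{\rm o}\|q)\ge\Delta^2.$$
Using $\Delta\le2$ and $n^2/\kappa\to0$, and completing the square, we obtain on $\mathcal N$
$$G\ge\frac{\Delta^2-Cn\Delta\|\delta\|}{\kappa}-2C\|\delta\|^2\ge-C'\|\delta\|^2.\tag{A7}$$

By nondegeneracy, each linear functional on $T$ equals $\delta\mapsto\zeta\cdot U\delta$ for a unique $\zeta\in T$. For a small constant $h>0$, there are therefore interior mixed actions $r^b$ and $\mu^i$ with
$$r^b\cdot Uy=h\delta_b/y_b^{\rm o},\qquad\mu^i\cdot Uy=h\phi_i(\delta).$$
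Set $r(y)=\sum_by_br^b$ and $\mu(y)=\sum_iq_i(y)\mu^i$. Then
$$r(y^{\rm o})=\mu(y^{\rm o})=x^{\rm o},\qquad r(y)\cdot Uy=h\|\delta\|^2,\qquad\mu(y)\cdot Uy=hG(y).\tag{A8}$$

#### Step 4: The strategy

Fix a small $\theta>0$ and a small matrix $\beta=(\beta_{ac})_{a\ne c}$, both independent of $n$. The matrix is needed only for Theorem 3. Put
$$\nu=\sum_b(y_b^{\rm o})^2,\qquad\theta'=(m-1)\theta,\qquad\rho_{ac}(b)=r^b_c+\beta_{ac}(y_b^{\rm o}-\nu)+\theta>\theta .$$
The remaining parameters are small numbers $\varepsilon,\eta>0$ and a vector $\omega\in T$.

Let $\alpha$ be the word of X's last $n$ actions, oldest first. If $\alpha$ has at most three runs, X follows these rules, where $c\ne a$.

- **(R1)** If $\alpha=a^n$, the state belongs to *hold $a$*. X plays each $c$ with probability $\varepsilon e^{-\omega_a}\rho_{ac}(b)$, where $b$ is Y's newest action. Otherwise it plays $a$.
- **(R2)** If $\alpha=a^{n-1}c$, X plays $a$ with probability $\theta/\rho_{ac}(b)$, where $b$ is Y's second newest action. Otherwise it plays $c$. If $\alpha=a^{n-2}ca$, X plays $c$.
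- **(R3)** If $\alpha=i\,(i+1)\,i^{n-2}$ with $i\in\mathcal I$, X draws its action from $\mu^i$.
- **(R4)** In all other cases, X repeats its last action.

If $\alpha$ has at least four runs, we call the state *racing*. Let $w$ consist of X's last $d$ actions followed by Y's last $d$ actions, each oldest first. Let $w^-$ be the same word one round earlier. The state determines both words. It is *on track* if $w^-$ and $w$ are consecutive windows of a password. In a racing state, X uses the first applicable rule below.

- **(R5)** If the state is on track and $w$ is the last window of password $i$, X *accepts* with probability $\chi_i$ by playing $i$. Otherwise it plays $i+1$.
- **(R6)** If the state is on track or $w=w^*$, X plays $w_{d+1}$.
- **(R7)** X plays $w_d+1$ if the first half of $w$ has three runs, and $w_{d+1}+1$ if it has more.

Finally, outside the holds, we mix these rules with the uniform action, giving the latter weight $\eta$. The resulting strategy is interior.

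**Claim.** Let $\eta=0$ and let $y$ be interior. From every state, play almost surely reaches a hold. After X leaves hold $a$ by playing $c$, it goes directly to hold $c$ with probability $1-\theta/\rho_{ac}(b)$. Otherwise it enters a race, and the next hold has distribution $\mu(y)$.

*Proof.* Rules (R2) and (R4) lead either to hold $c$ or to an off-track racing state with $\alpha=a^{n-3}cac$, with the stated probabilities. Racing states can be left only by acceptance.

Under (R6), the next window is $w_2\cdots w_Nb'$, where $b'$ is Y's next action. Under (R7), or after rejection, the next state is off track. This is because either $w$ has no successor in a password, or the $d$-th letter of the new window differs from $w_{d+1}$. Hence play can get on track only through $w^*$. Each visit to $w^*$ starts an independent trial, which accepts password $i$ with probability $\chi_i\pi_i(y)$.

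We next show that $w^*$ is reachable from every off-track racing state. Extend the alternating part of $w^*$ far to the left, subtract $1$ from all but the last $d$ letters, and let Y play the resulting word. Unless $w^*$ occurs earlier, (R7) applies throughout. After $d$ rounds, its second option prescribes alternating actions, while its first option always changes X's action. So X changes its action at least once in any two consecutive rounds. Six rounds later, the first half of the window always has at least four runs, and only the second option is used. The final window is $w^*$.

Since the chain is finite, every race ends almost surely. A race that starts off track accepts password $i$ with probability $q_i(y)$. By Eq. (A5), rule (R4) then leads to (R3), and afterwards to the hold of the action drawn there. Lastly, (R2)–(R4) take every other state to a hold or a race. ∎

#### Step 5: Rare switching

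Fix $\eta>0$. Every spanning tree must leave each hold that does not contain its root. Each polynomial $Z_s$ is therefore divisible by $\varepsilon^{m-1}$.

Moreover, $Z/\varepsilon^{m-1}$ is positive at $\varepsilon=0$, even for $y$ on the boundary of the simplex. To see this, take $b$ with $y_b>0$ and the root $(0,b)^n$. In each hold $a\ne0$, let the states other than $(a,b)^n$ append $(a,b)$. Let all remaining non-root states append $(0,b)$. This tree has exactly $m-1$ exits from holds, and its other factors stay positive.

Consequently, $x^{\rm st}$ extends smoothly to $\varepsilon=0$. The extension is jointly smooth in $y$ on the closed simplex, in the scaled exit probabilities $x_{c|s}/\varepsilon$ of the holds, and in the probabilities used outside the holds.

At $\varepsilon=0$, all stationary mass lies in the holds, and within each hold Y's recalled actions are independent with law $y$. Balance the flows into and out of each hold, divide by $\varepsilon$, and let $\varepsilon\to0$. This shows that the limit of $x^{\rm st}$ is the stationary law of a jump process on the holds. Its rates are $e^{-\omega_a}J^\eta_{ac}(y)$, where
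$$J^\eta_{ac}(y)=\mathbb E_s\sum_{c'\ne a}\rho_{ac'}(b)\Pr[\text{the next hold is }c\mid s,\ \text{X plays }c'].$$
Here $s$ is a random state of hold $a$, and $b$ is Y's newest action in $s$. Let $F^\eta(y)$ be the stationary law for the rates $J^\eta$. For general $\omega$, the law is proportional to $e^{\omega_a}F_a^\eta(y)$.

A direct passage between holds takes at most $n$ rounds, and races start at total rate $\theta'$ when $\eta=0$. Hence, on the whole simplex,
$$J^\eta_{ac}(y)=r_c(y)+O(|\beta|+\theta+n\eta).\tag{A9}$$
By the Claim, the probabilities of reaching the holds are smooth up to $\eta=0$ for $y\in\mathcal N$. Thus $J^\eta\to J^0$ in $C^1(\mathcal N)$, where
$$J^0_{ac}(y)=r_c(y)+\theta'\mu_c(y)+\beta_{ac}\,(y^{\rm o}\cdot\delta).\tag{A10}$$

These rates lie in a compact set of positive rates that does not depend on $n$. The stationary law is smooth and Lipschitz on that set. Therefore $F^\eta\to F^0$ in $C^1(\mathcal N)$, and
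$$F^0=\frac{r+\theta'\mu}{1+\theta'}+O(|\beta|\|\delta\|),\qquad
F^0\cdot Uy=\frac{h(\|\delta\|^2+\theta'G)}{1+\theta'}+O(|\beta|\|\delta\|^2).\tag{A11}$$

#### Step 6: Exact equilibria

Since $F^\eta(y^{\rm o})\to x^{\rm o}$, there is a unique $\omega(\eta)\in T$ with $e^{\omega_a}F_a^\eta(y^{\rm o})\propto x_a^{\rm o}$, and $\omega(\eta)\to0$. The map from $\omega$ to this normalized distribution is a diffeomorphism. For small $\varepsilon>0$, the implicit function theorem gives a nearby $\omega$ for which $x^{\rm st}(\mathbf x,y^{\rm o})=x^{\rm o}$ holds exactly.

With $n$ fixed, choose $\eta_j\to0$ and then $\varepsilon_j\to0$ sufficiently fast. We obtain interior strategies $\mathbf x_j$ with
$$x^{\rm st}(\mathbf x_j,y^{\rm o})=x^{\rm o},\qquad x^{\rm st}(\mathbf x_j,\cdot)\to F^0\ \text{ in }C^1(\mathcal N).$$

We now check all deviations of Y. If $|\beta|$ and $\theta$ are below a constant independent of $n$, Eqs. (A7) and (A11) give $F^0\cdot Uy\ge h\|\delta\|^2/2$ on $\mathcal N$. There, $u^{\rm st}(\mathbf x_j,y)$ differs from $F^0\cdot Uy$ by $o(1)\|\delta\|^2$ as $j\to\infty$.

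Outside $\mathcal N$, the norm $\|\delta\|$ is bounded below. Eqs. (A8) and (A9) give, uniformly in $y$,
$$u^{\rm st}(\mathbf x_j,y)\ge h\|\delta\|^2-O(|\beta|+\theta)-o(1),$$
which is again positive for small $|\beta|$ and $\theta$.

For large $j$, the strategy $\mathbf x_j$ is therefore an equilibrium against which every $y\ne y^{\rm o}$ loses strictly. By Eqs. (3), (A6) and (A11), its operator $\Gamma_j$ converges to an operator $\Gamma_0$ with
$$\langle\delta,\Gamma_0\delta\rangle=\frac{2h\theta'}{1+\theta'}\,\kappa\,\Phi(\delta)+O(n)\|\delta\|^2.\tag{A12}$$
Design I gives $\gamma_n=\Omega(m^{2n}/\sqrt n)$. If $m=2$ and $y^{\rm o}$ is nonuniform, then $\ell^2$ is positive definite on $T$, and Design II gives $\gamma_n=\Omega(4^n)$. ∎

### Proof of Theorem 3

The $2(m-1)$ roots of Eq. (5) have sum $-\operatorname{tr}\Gamma$ and product $\det K$. Hence
$$\lambda\le\tfrac12\|\Gamma\|,\qquad\lambda\le\|K\|^{1/2}.\tag{A13}$$
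The first inequality and Eq. (A4) prove the upper bounds.

For the lower bounds, we compute $K$ for the equilibria $\mathbf x_j$. Fix $\delta\in T$, and put $g=U\delta$ and $f=x^{\rm st}(\mathbf x,y^{\rm o})\cdot g$. Note that $x^{\rm o}\cdot g=0$. For a state $s$ in hold $a$ and $c\ne a$, write $x_{c|s}=\varepsilon\varrho_{c|s}$.

By the joint smoothness in Step 5, the terms of Eq. (4) outside the holds stay bounded as $\varepsilon\to0$. The term for a state in a hold is
$$\varepsilon^{-1}\sum_{c\ne a}\varrho_{c|s}\Big(\frac{\partial f}{\partial\varrho_{c|s}}\Big)^2$$
plus a bounded quantity.

Now let $\varepsilon\to0$ and then $\eta\to0$. By Eq. (A10), the limiting jump process at $y^{\rm o}$ has rates $(1+\theta')x_c^{\rm o}$. Its generator $Q$ satisfies $Qg=-(1+\theta')g$. Differentiating the stationarity equation $FQ=0$ gives
$$dF\cdot g=\frac{x^{\rm o}(dQ)g}{1+\theta'}.$$
By the Claim, the mean of $g$ at the next hold, after an exit by $c$, is $(1-\theta/\rho_{ac}(b))g_c$. Thus
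$$\frac{\partial f}{\partial\varrho_{c|s}}\longrightarrow\frac{x_a^{\rm o}\,y^{\rm o}(s)}{1+\theta'}\Big[\Big(1-\frac{\theta}{\rho_{ac}(b)}\Big)g_c-g_a\Big],$$
where $y^{\rm o}(s)$ is the probability of Y's word in $s$.

Summing over Y's older $n-1$ actions produces a factor $\nu^{n-1}$. If the $\varepsilon_j$ decrease fast enough, we conclude that $\varepsilon_jK_j\to\nu^{n-1}\hat K$, where
$$\langle\delta,\hat K\delta\rangle=\sum_{a\ne c}\sum_b\Big(\frac{x_a^{\rm o}y_b^{\rm o}}{1+\theta'}\Big)^2\rho_{ac}(b)\Big[\Big(1-\frac\theta{\rho_{ac}(b)}\Big)g_c-g_a\Big]^2.\tag{A14}$$
The operator $\hat K$ does not depend on $n$. It is positive definite for small $\beta$ and $\theta$, because $g$ is nonconstant whenever $\delta\ne0$.

Let $z_j$ be a root of Eq. (5) for $\mathbf x_j$ with the largest real part, and let $v_j$ be a corresponding complex unit null vector. Then
$$z_j^2+z_j\langle v_j,\Gamma_jv_j\rangle+\langle v_j,K_jv_j\rangle=0.$$
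The coefficients are real. The middle one is bounded in $j$, and the last has order $1/\varepsilon_j$. For large $j$ it follows that
$$\operatorname{Re}z_j=-\tfrac12\langle v_j,\Gamma_jv_j\rangle,$$
and that $|z_j|$ has order $\varepsilon_j^{-1/2}$. Multiplying the null-vector equation by $\varepsilon_j$ shows that every limit point of $v_j$ is an eigenvector of $\hat K$. Taking real and imaginary parts, we get
$$\Lambda_n\ge\tfrac12\min\big\{\langle v,\Gamma_0v\rangle:\ v\text{ is a real unit eigenvector of }\hat K\big\}.\tag{A15}$$

For uniform $y^{\rm o}$, Design I and Eq. (A12) now give $\Lambda_n=\Omega(m^{2n}/\sqrt n)$.

For nonuniform $y^{\rm o}$, we use Design II and choose $\beta$ as follows. At $\theta=0$, Eq. (A14) is affine in $\beta$, and the coefficient of $\beta_{ac}$ is
$$(x_a^{\rm o})^2\Big(\sum_b(y_b^{\rm o})^3-\nu^2\Big)(g_c-g_a)^2.$$
The middle factor is the variance of $y_b^{\rm o}$ for $b\sim y^{\rm o}$, so it is positive. The differences $g_a-g_0$ for $a\ne0$ are linear coordinates on $T$. By polarization, the forms $(g_c-g_a)^2$ span all quadratic forms on $T$. Hence small matrices $\beta$ produce an open set of self-adjoint operators $\hat K$.

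The self-adjoint operators with no eigenvector in $\ker\ell$ form an open dense set. Openness follows from compactness of the unit sphere. For density, perturb to a simple spectrum and slightly rotate the eigenbasis. We can thus fix a small $\beta$, and then a small $\theta>0$, for which $\hat K$ belongs to this set.

With this choice, $|\ell(v)|$ is bounded below on unit eigenvectors of $\hat K$, independently of $n$. Eqs. (A12) and (A15) give $\Lambda_n=\Omega(m^{2n})$. ∎

### Proof of Theorem 4

Write $\tau=\tau(\mathbf x)$. By submultiplicativity, every row of $P^t$ is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of $p$. Also $\tau\ge n$, since the newest round remains in the state for $n-1$ further steps.

*First bound.* Let $\delta$ be a unit vector. Put $f(s)=(U\delta)_a$, where $a$ is X's newest action in $s$. Then $p\cdot f=x^{\rm st}\cdot U\delta$, which vanishes at the equilibrium. The function $V=\sum_{t\ge0}P^tf$ satisfies $V-PV=f$ and $\|V\|_\infty=O(\tau)$.

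Differentiating $pP=p$ gives $d(p\cdot f)=p(dP)V$. Up to a term independent of $a$, the derivative in Eq. (4) is thus $p_s\mathbb E[V(s')\mid s,a]$, where $s'$ is the next state. Therefore
$$\langle\delta,K\delta\rangle\le\Big(\max_sp_s\Big)\sum_sp_s\operatorname{Var}[V(s')\mid s].$$
By stationarity, the sum equals
$$\sum_sp_s\big(V(s)^2-(PV)(s)^2\big)=\sum_sp_sf(s)\big(2V(s)-f(s)\big)=O(\tau).$$
Y's actions are independent, so $p_s\le(\max_by_b^{\rm o})^n$. The second inequality in Eq. (A13) gives the first bound.

*Second bound.* The sum $Z$ of principal cofactors of $I-P$ is the product of its nonzero eigenvalues. Hence
$$-\log Z=\sum_{t\ge1}\frac{\operatorname{tr}P^t-1}{t}.$$
Use Eq. (A2) for $t\le\tau\lceil2n\log_2m\rceil$. For larger $t$, use $|\operatorname{tr}P^t-1|\le m^{2n}2^{-\lfloor t/\tau\rfloor}$. Since $\tau\ge n$, this gives
$$-\log Z=O(m^n\log(2\tau)).\tag{A16}$$

Normalize $\delta$ so that $|\sigma|\le1$. Let each state other than $s$ independently choose an outgoing edge according to $P$. These edges form a tree rooted at $s$ with probability $Z_s$. Let $H$ be the sum of $\sigma$ over the chosen edges. Then $\partial_\delta\log Z_s=\mathbb E[H\mid\text{tree}]$.

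Without conditioning, $H$ is a sum of fewer than $m^{2n}$ independent centered variables in $[-1,1]$. Jensen's inequality and Hoeffding's lemma give, for every real $z$,
$$\exp\big(z\,\partial_\delta\log Z_s\big)\le Z_s^{-1}\exp\big(z^2m^{2n}/2\big).$$
Optimizing over $z$ yields $|\partial_\delta\log Z_s|\le m^n\sqrt{2\log(1/Z_s)}$.

Finally, $Z_s=p_sZ$, and the entropy of $p$ is at most $2n\log m$. Eq. (A1) and concavity of the square root give
$$\sum_s|\partial_\delta p_s|\le2\sum_sp_s|\partial_\delta\log Z_s|\le2m^n\sqrt{2(2n\log m-\log Z)}.$$
By Eqs. (3) and (A16), $\|\Gamma\|=O\big(m^{3n/2}\sqrt{\log(2\tau)}\big)$. The first inequality in Eq. (A13) gives the second bound. ∎

### Proof of Corollary 1

The first assertion follows from the first bound of Theorem 4, because $\max_by_b^{\rm o}<1$. The second follows from the second bound of Theorem 4, because $\Lambda_n=\Omega(m^{2n}/\sqrt n)$ by Theorem 3. ∎
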